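# Minimax Redundancy for Noisy Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the worst-case minimax redundancy of memoryless sources whose symbols are words of length ℓ, drawn from an unknown distribution and corrupted by known noise. Let n be the sequence length and m the number of words. We first treat erasures of letters, independent of the data but arbitrarily dependent within a word. Up to an additive constant and a factor O(log³(nm)), we determine the redundancy and show that it is attained by an embedded family with one fixed symbol probability. We then treat binary words with independent bit flips, up to an additive constant and a factor O(log²(nm)). For i.i.d. letter noise and n exponential in ℓ, these bounds give the exact growth exponent. For bit flips the exponent has a plateau: over an exponentially wide range of n, the redundancy grows by at most a factor polynomial in ℓ.**

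## I. Introduction

The symbols of a large alphabet are often composite: they are records, packets, or short strands of DNA. When such data have passed through a known noisy channel before being compressed, the encoder has partial knowledge of the source, even if it knows nothing about the clean data. We ask how much of the cost of universality this knowledge removes.

Let $\mathcal A=\{0,\dots,a-1\}^\ell$, where $a\ge2$, and let $m=a^\ell$. A memoryless source emits words according to an unknown distribution $P$ on $\mathcal A$. Each word passes independently through a known channel $W$, so that the output symbols have distribution

$$f_P(y)=\sum_xP(x)W(y|x).$$

The output sequence $y_1^n$ is to be coded losslessly. By Shtarkov's formula [13], the worst-case minimax redundancy, without the integer length constraint, is $d_n(W)=\log D_n(W)$, where

$$D_n(W)=\sum_{y_1^n}\max_Pf_P(y_1^n),\qquad f_P(y_1^n)=\prod_{t=1}^nf_P(y_t).\tag{1}$$

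Here $\log$ is the binary logarithm. For the noiseless channel, (1) is the sum $D_{n,m}$ analyzed for large $m$ by Orlitsky and Santhanam [10] and by Szpankowski and Weinberger [15].

The latter authors also introduced a constrained family with $m$ free symbols and further symbols of fixed probabilities, totalling $1-p$. They proved that its Shtarkov sum is

$$\widetilde D_{n,m}(p)=\sum_{k=0}^n\binom nkp^k(1-p)^{n-k}D_{k,m}.\tag{2}$$

With one fixed symbol, this is (1) for the channel that erases a *whole word* with probability $1-p$. What happens if the noise acts on the *letters* of a word? Different noise patterns then reveal overlapping information about $P$, and the factorization behind (2) is lost.

For a fixed alphabet, the $f_P$ form a mixture family, whose redundancy as $n\to\infty$ is given by Takeuchi and Barron [16]; see also [5] for constrained subsets of the simplex. General upper bounds are available in terms of envelopes [2] and of coverings of log-likelihoods [3], and Mourtada [9] characterized the analogous quantity for Gaussian location families. The families $\{f_P\}$ also arise in DNA storage, where codes carrying at least order $m$ bits in $P$ are known for sufficiently short words [6], [14]. To our knowledge, the growth of (1) under letter noise has not been determined in the intermediate range, where it is exponentially smaller than both $n$ and $m$.

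We determine it, up to logarithmic factors, for all $n$ and $m$. Theorem 1 treats erasures and reduces the problem to (2). Theorem 2 treats bit flips, for which a second term is needed. The main difficulty lies in the upper bounds, since (1) can be dominated by sequences that are atypical for every source in the family.

## II. Main Results

Throughout, $L=\log(2nm)$, and $c,C$ denote positive absolute constants that may change between occurrences.

An *erasure channel* draws a set $S\subseteq\{1,\dots,\ell\}$ with known probability $w_S$, independently of the input $x$. It outputs $(S,x_S)$, where $x_S$ is the restriction of $x$ to $S$. The distribution $(w_S)$ is arbitrary, so bursts of erasures are allowed.

Let $\operatorname{supp}x$ be the set of positions of the nonzero letters of $x$, and call its size the *weight* of $x$. Define the survival probability

$$\pi(x)=\Pr\{\operatorname{supp}x\subseteq S\}.$$

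List the words in nonincreasing order of $\pi(x)$, with the zero word first, and write $1=\pi_1\ge\dots\ge\pi_m$ for the resulting values. Our results are expressed through

$$\Lambda=\max_{1\le i\le m}\min\left\{i,\sqrt{ni\pi_i}\right\}\ge1.\tag{3}$$

*Theorem 1:* For every erasure channel $W$ and every $n\ge1$,

$$\frac{c}{\ell+1}\min\{n,\Lambda\}\le1+d_n(W)\le CL^2\min\{n,\Lambda\}.\tag{4}$$

Moreover, by restricting the inputs and post-processing the outputs of $W$, one obtains a constrained family, with parameters $m'$ and $p$, such that

$$\log\widetilde D_{n,m'}(p)\le d_n(W)\le CL^3\left(1+\log\widetilde D_{n,m'}(p)\right).\tag{5}$$

Now let $a=2$, and let $W$ flip the bits independently, bit $j$ with probability $(1-\rho_j)/2$, where $0<\rho_j<1$. Put

$$\kappa=D_1(W)=\prod_{j=1}^\ell(1+\rho_j).$$

The number $\log\kappa$ is the maximal leakage of $W$ [7]. For this channel, we define $\Lambda$ by (3) applied to the *associated erasure channel*, in which bit $j$ survives independently with probability $\rho_j^2$.

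*Theorem 2:* For independent bit flips and every $n\ge1$,

$$c\min\{n,\kappa+\Lambda\}\le1+d_n(W)\le CL^2\min\{n,\kappa+\Lambda\}.\tag{6}$$

For identically distributed noise, the two theorems yield exact exponents. Define

$$F_{a,p}(R)=\min_{0\le t\le1}\frac{tR+\log\left(1+(a-1)p^t\right)}{1+t}.$$

*Corollary 1:* Fix $a$, the noise parameter, and $R>0$, and let $n=\lceil2^{R\ell}\rceil$. In both cases below, the limit $E(R)=\lim_{\ell\to\infty}\ell^{-1}\log d_n(W)$ exists.

(i) If the letters survive independently with probability $p\in(0,1)$, then

$$E(R)=\min\{R,F_{a,p}(R)\}.$$

(ii) If $a=2$ and the bits are flipped independently with probability $(1-\rho)/2$, where $0<\rho<1$, then

$$E(R)=\min\left\{R,\ \max\{\log(1+\rho),F_{2,\rho^2}(R)\}\right\}.$$

*Remark 1.* Without noise the exponent is $\min\{R,\log a\}$. With erasures there are four ranges, separated by

$$R_0=\log(1+(a-1)p),\qquad R_1=R_0+\frac{2(a-1)p}{1+(a-1)p}\log\frac1p,\qquad R_2=\log a+\frac{a-1}a\log\frac1p.$$

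The exponent equals $R$ up to $R_0$, and $(R+R_0)/2$ from there up to $R_1$. It then follows a curve that reaches its final value $\log a$ at $R_2$.

*Remark 2.* For bit flips, $i\pi_i\le\sum_x\pi(x)=\prod_j(1+\rho_j^2)$. Hence Theorem 2 gives

$$c\kappa\le1+d_n(W)\le CL^2\kappa\qquad\text{for}\quad\kappa\le n\le\kappa\prod_j\frac{1+\rho_j}{1+\rho_j^2}.$$

This is the plateau. For example, with flip probability $1/4$ we have $E(R)=R$ up to $R\approx0.585$. The exponent then *stays constant* up to $R\approx0.848$, resumes with slope $1/2$ up to $R\approx1.122$, and reaches $1$ at $R=2$.

Let us describe where the two terms come from. A word of known weight is identified as soon as all its nonzero letters survive. Words of equal weight therefore form a constrained family, and (2) shows that a family of $i$ such words costs roughly $\min\{n,i,\sqrt{ni\pi_i}\}$ bits or more. Theorem 1 says that nothing in the model is substantially more expensive.

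For bit flips, about $\kappa$ input words can be placed exactly at observed outputs, raising the likelihood of each by a constant factor. Theorem 2 shows that additional samples do not appreciably increase this gain. The redundancy therefore stalls until $\Lambda$ overtakes $\kappa$.

## III. Analysis

We begin with three facts used in both proofs.

First, $D_n(W)$ cannot increase if we restrict the inputs or pass the outputs through another channel, since the maximum of an average is at most the average of the maxima. Also, $D_n$ is nondecreasing in $n$, and $D_n\le D_1^n\le m^n$. Thus $d_n\le nL$, and in the upper bounds we may ignore the minimum with $n$.

Second, let $K=(n+1)m$, and let $\mathcal G$ be the set of distributions on $\mathcal A$ whose probabilities are multiples of $1/K$. Given $P$, assign mass $\lceil nmP(x)\rceil/K$ to each $x$, and put the remaining mass on one atom of $P$. This produces $P^\circ\in\mathcal G$ with the same support and with $P\le(1+1/n)P^\circ$. Consequently,

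$$f_P(y_1^n)\le e\,f_{P^\circ}(y_1^n).\tag{7}$$

Third, for each word $x$ define the *monomial* $\chi_x$ on $\mathcal A$ as the indicator of agreement with $x$ on $\operatorname{supp}x$. The monomials supported in $S$ form a basis for the functions of the letters in $S$. Call the monomials of the first $\lfloor\Lambda\rfloor$ words *leading*. They include the constant function. Let $h_S$ be the number of nonleading monomials supported in $S$. For $i>\Lambda$, definition (3) gives $ni\pi_i\le\Lambda^2$, so

$$\bar h:=\sum_Sw_Sh_S=\sum_{i>\Lambda}\pi_i\le\frac{L\Lambda^2}n.\tag{8}$$

### A. Proof of Theorem 1

**Lower bound.** Let $i$ attain the maximum in (3). Among the first $i$ words, some $m'\ge i/(\ell+1)$ have a common weight $j$. Restrict the inputs to these words. The output shows $j$ nonzero letters exactly when $\operatorname{supp}x\subseteq S$, and it then determines $x$.

For any $0<p\le\pi_i$, map such an output to $x$ with probability $p/\pi(x)$. In all other cases output a fixed extra symbol. This gives the constrained family, so

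$$D_n(W)\ge\widetilde D_{n,m'}(p).$$

Put $k=\lfloor\min\{n,m',\sqrt{nm'\pi_i}\}/30\rfloor$. If $k=0$, take $p=\pi_i$. Otherwise take $p=30k^2/(nm')$, so that $p\le\pi_i$, $np\le k$ and $p\le1/2$. Sequences of distinct symbols give $D_{k,m'}\ge(m'/(2k))^k$. The $k$th term of (2) is therefore at least

$$\left(\frac{np}k\right)^ke^{-2k}\left(\frac{m'}{2k}\right)^k=\left(\frac{15}{e^2}\right)^k\ge2^k.$$

In either case,

$$1+\log\widetilde D_{n,m'}(p)\ge1+k\ge\frac{\min\{n,\Lambda\}}{30(\ell+1)}.$$

This proves the lower bound in (4). It also shows that (5) will follow from the upper bound in (4).

**Upper bound.** We describe $P$ by the means of the leading monomials and by one short sample, shared by all erasure patterns. Describing a mixture by a sample is Maurey's idea [11]. To use it for individual sequences, we need an estimate whose *logarithm* is not biased downward at any output, however unlikely. The next lemma provides this at a cost proportional to the number of unknown parameters. Its reweighting step is related to the leverage score method of [4].

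*Lemma 1:* Let $|\mathcal Z|\le m$, and let $\mathcal F$ be an $h$-dimensional affine subspace of $\{\mu\in\mathbb R^{\mathcal Z}:\sum_z\mu(z)=1\}$. Let $N\ge1$ be an integer and $k=\lceil\log(nm)\rceil$. There is a rule mapping $(k+1)N$ elements of $\mathcal Z$ to a positive vector $q$ with

$$\sum_zq(z)\le1+\frac1n+\frac{CLh}N\tag{9}$$

and with the following property. If the elements are i.i.d. from a distribution $\mu\in\mathcal F$, there are zero-mean random variables $\zeta(z)\le2$ such that, with probability at least $1-1/(4nm)$,

$$q(z)\ge\mu(z)e^{\zeta(z)}\quad\text{for all }z.\tag{10}$$

*Proof:* If $h=0$, add $1/(nm)$ to each coordinate of the only possible $\mu$. Assume $h\ge1$, and let $b_z^T$ be the rows of a matrix whose columns form a basis of the direction space of $\mathcal F$. For a positive vector $u$, define

$$\Gamma=\sum_z\frac{b_zb_z^T}{u(z)},\qquad\Pi(z,z')=\frac{b_z^T\Gamma^{-1}b_{z'}}{u(z')},\qquad\lambda(z)=\Pi(z,z).$$

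Then $\Pi$ is the orthogonal projection onto the direction space for the inner product $\sum_zv(z)v'(z)/u(z)$, and $\sum_z\lambda(z)=h$. Set $\theta=N/(C_0L)$, with $C_0$ a large absolute constant, and call $u$ *regular* if $\lambda\le\theta u$.

*Step 1: regularization.* Every positive $u'$ has a regular majorant $u$ with

$$\sum_z\left(u(z)-u'(z)\right)\le h/\theta.\tag{11}$$

Indeed, maximize $-\ln\det\Gamma-\theta\sum_zu(z)$ over $u\ge u'$. A maximum exists, since the first term is at most $h\ln\max_zu(z)$ plus a constant. The partial derivative in $u(z)$ is $\lambda(z)/u(z)-\theta$. At the maximum it is nonpositive, and it vanishes wherever $u(z)>u'(z)$. Summing $u(z)=\lambda(z)/\theta$ over these coordinates gives (11).

*Step 2: one batch.* Suppose $u$ is regular and $\mu\le u$. Project the empirical distribution $\hat\mu$ of $N$ samples orthogonally onto $\mathcal F$. The result is $\check\mu=\mu+\Pi(\hat\mu-\mu)$. The Cauchy–Schwarz inequality and the definition of $\Gamma$ give

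$$|\Pi(z,z')|\le\theta u(z),\qquad\sum_{z'}u(z')\Pi(z,z')^2=u(z)\lambda(z).$$

Thus $\check\mu(z)-\mu(z)$ is an average of $N$ independent centered variables, each bounded by $2\theta u(z)$ and of variance at most $u(z)\lambda(z)\le\theta u(z)^2$. By Bernstein's inequality,

$$\Pr\{|\check\mu(z)-\mu(z)|>u(z)/8\}\le2e^{-N/(139\theta)}=2e^{-C_0L/139}.\tag{12}$$

We say that the batch *succeeds* if $|\check\mu-\mu|\le u/8$ in every coordinate.

*Step 3: refinement.* Start with $u_0'\equiv1$. For $j=0,\dots,k$, regularize $u_j'$ to $u_j=u_j'+\sigma_j$, compute $\check\mu_j$ from a fresh batch using $u_j$, and set

$$u_{j+1}'=\max\{\check\mu_j,0\}+u_j/4.$$

If batch $j$ succeeds, then $\mu\le u_{j+1}'\le\mu+u_j/2$. By (12), all batches succeed with probability at least $1-1/(4nm)$ when $C_0$ is large enough. If batches $0,\dots,k-1$ succeed, induction gives

$$\mu\le u_k\le2\mu+\tau,\qquad\tau:=2^{-k}+\sum_{j=0}^k2^{j-k}\sigma_j.\tag{13}$$

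With $\lambda$ computed from $u_k$, define

$$q=\check\mu_k+\tau+2\lambda/N,$$

replacing it by the uniform distribution if it is not positive. By (11), $\sum_z\tau(z)\le1/n+2h/\theta$, which proves (9).

*Step 4: the logarithm.* Set $\zeta=0$ if one of the batches $0,\dots,k-1$ fails. Otherwise condition on these batches, fix $z$, and omit it from the notation. Put

$$v=\mu+\tau+2\lambda/N,\qquad\epsilon=(\check\mu_k-\mu)/v.$$

By (13), $v\ge u_k/2$. Hence $\mathbf E\epsilon=0$ and

$$s:=\mathbf E\epsilon^2\le\frac{u_k\lambda}{Nv^2}\le\frac{2\lambda}{Nv}\le1-\frac\mu v.$$

In particular, $s\le1$ and $\mu\le ve^{-s}$. The variable $\zeta=\epsilon-\epsilon^2+s$ has mean zero and is at most $5/4$. If the last batch succeeds, then $|\epsilon|\le1/4$, and

$$q=v(1+\epsilon)\ge ve^{\epsilon-\epsilon^2}\ge\mu e^\zeta.\qquad\blacksquare$$

We return to the theorem. Fix $P\in\mathcal G$, and write $P_S$ for its marginal on the letters in $S$. The means of the leading monomials confine $P_S$ to an affine space of dimension $h_S$. Draw $(k+1)N$ words from $P$, and apply Lemma 1 to their restrictions to each $S$. This produces vectors $q_S$ and variables $\zeta_S$. Define $Q(S,z)=w_Sq_S(z)$. By (9),

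$$\sum_yQ(y)\le1+\frac1n+\frac{CL\bar h}N.\tag{14}$$

Now fix any output sequence $y_t=(S_t,z_t)$. The sum $Z=\sum_t\zeta_{S_t}(z_t)$ has mean zero and is at most $2n$, so $\Pr\{Z\ge-1\}\ge1/(2n+1)$. There are at most $m$ patterns, so (10) fails for one of them with probability at most $1/(4n)<1/(2n+1)$. Some realization of the sample therefore satisfies

$$f_P(y_1^n)\le e\prod_tQ(y_t).$$

The function $Q$ is determined by the leading means and the sample. As $P$ ranges over $\mathcal G$, it thus has at most $(K+1)^\Lambda m^{(k+1)N}$ possible values. Summing over these and using (7) and (14), we find

$$D_n(W)\le e^2(K+1)^\Lambda m^{(k+1)N}\left(1+\frac1n+\frac{CL\bar h}N\right)^n.$$

By (8), $d_n(W)\le C(L\Lambda+L^2N+L^2\Lambda^2/N)$. Choosing $N=\lceil\Lambda\rceil$ completes the proof of Theorem 1.

### B. Proof of Theorem 2

**Lower bound.** We distinguish two cases.

*Case: $\Lambda<200\kappa$.* Taking for $P$ the empirical distribution of $y_1^k$ gives $f_P(y_t)\ge W(y_t|y_t)/k=\kappa/(mk)$. Hence $D_k\ge(\kappa/k)^k$. With $k=\lfloor\min\{n,\kappa/2\}\rfloor$, monotonicity yields $d_n\ge k$, which suffices.

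*Case: $\Lambda\ge200\kappa$.* Let $i$ attain the maximum in (3), and put $N=\lfloor\Lambda/100\rfloor\ge\kappa$. Write $\rho_T=\prod_{j\in T}\rho_j$ and $\omega_T(x)=(-1)^{\sum_{j\in T}x_j}$. Choose $J=i-1\ge i/2$ nonempty sets $T$ with $\rho_T^2\ge\pi_i$. Summing over these sets, define

$$\phi(x,y)=\sum_T\rho_T^{-1}\omega_T(x)\omega_T(y).$$

Let $X_1,\dots,X_N$ be independent uniform words, let $P$ be their empirical distribution, and draw $Y_1^n$ from $f_P$. Consider the statistic $\Phi(x)=n^{-1}\sum_t\phi(x,Y_t)$.

Given the channel input $x'$, the mean of $\phi(x,Y)$ is $\sum_T\omega_T(x)\omega_T(x')$. This equals $J$ for $x'=x$, and has mean zero and variance $J$ for uniform $x'$. Thus $\mathbf E[\Phi(X_1)\mid X_1^N]$ has mean $J/N$ and variance at most $J/N$.

The pair $(X_1,Y_1)$ has density at most $1+\kappa/N\le2$ with respect to the uniform distribution, under which $\mathbf E\phi^2\le J/\pi_i$. Therefore

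$$\operatorname{Var}\Phi(X_1)\le\frac JN+\frac{2J}{n\pi_i}\le\frac1{16}\left(\frac JN\right)^2,$$

where we used $i\ge100N$ and $ni\pi_i\ge(100N)^2$. For an independent uniform word $X'$, the variable $\Phi(X')$ has mean zero and obeys the same variance bound.

Chebyshev's inequality at the threshold $J/(2N)$ shows that the laws of $(X_1,Y_1^n)$ and $(X',Y_1^n)$ are at total variation distance at least $1/2$. By Pinsker's inequality, $I(X_1;Y_1^n)\ge1/2$. The worst-case redundancy dominates the average redundancy under any prior, and the $X_j$ are independent, so

$$d_n(W)\ge I(X_1^N;Y_1^n)\ge NI(X_1;Y_1^n)\ge N/2.$$

**Upper bound.** We show that the number of atoms of $P$ can be reduced repeatedly at little cost. For a distribution $P$, let $\gamma(x|y)=P(x)W(y|x)/f_P(y)$ denote the posterior.

*Lemma 2:* For every $P$, we have $\gamma(x|y)\le\gamma(x|x)$ for all $x,y$, and $\sum_x\gamma(x|x)\le\kappa$.

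*Proof:* We can write $W(y|x)=(\kappa/m)e^{-\delta(x,y)}$, where $\delta$ is a weighted Hamming distance. By the triangle inequality,

$$\frac{f_P(y)}{W(y|x)}=\sum_{x'}P(x')e^{\delta(x,y)-\delta(x',y)}\ge\sum_{x'}P(x')e^{-\delta(x,x')}=\frac{f_P(x)}{W(x|x)}.$$

This is the first claim. Next, the channel can be realized by keeping bit $j$ with probability $\rho_j$ and otherwise replacing it by a fair bit. If $S$ is the set of kept bits, then $f_P(x)=\mathbf E[2^{|S|-\ell}P_S(x_S)]$. By Jensen's inequality,

$$\sum_x\frac{P(x)}{f_P(x)}\le\mathbf E\left[2^{\ell-|S|}\sum_{x:P(x)>0}\frac{P(x)}{P_S(x_S)}\right]\le2^\ell.$$

Multiplying by $\kappa/m$ proves the second claim. ∎

From now on, $w_S$ and $h_S$ refer to the associated erasure channel. We use the known fact that this channel is less noisy than $W$ (cf. [12]), in the following form. If a real vector $v$ vanishes outside the support of $P$, then

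$$\sum_y\frac{\left(\sum_xv(x)W(y|x)\right)^2}{f_P(y)}\le\sum_Sw_S\sum_z\frac{v_S(z)^2}{P_S(z)},\tag{15}$$

where $v_S$ is the marginal of $v$ and $0/0=0$. To verify it for one bit, write

$$\frac{v_0^2}{P_0}+\frac{v_1^2}{P_1}=\frac{(v_0+v_1)^2}{P_0+P_1}+\frac{(v_0P_1-v_1P_0)^2}{P_0P_1(P_0+P_1)}.$$

The flip channel preserves the two sums, multiplies $v_0P_1-v_1P_0$ by $\rho_j$, and does not decrease $P_0P_1$. The erasure channel preserves the first term and multiplies the second by exactly $\rho_j^2$. Replacing flips by erasures one coordinate at a time, with the other outputs fixed, proves (15).

Let $D^{(M)}$ be the sum (1) with the maximum restricted to distributions having at most $M$ atoms. Let $\mathcal G_M$ be the set of such distributions in $\mathcal G$, so that

$$|\mathcal G_M|\le(m(K+1))^M\le e^{3LM}.$$

Finally, put $B=24L(\kappa+\Lambda)$.

*Lemma 3:* If $M\ge64B$, then $D^{(M)}\le2e^{1+4B}D^{(15M/16)}$.

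*Proof:* Fix $P\in\mathcal G_M$ with more than $15M/16$ atoms. Let $A$ be the set of its atoms satisfying

$$P(x)\le8/M,\qquad\gamma(x|x)\le\beta:=8\kappa/M.$$

By Lemma 2, at most $M/4$ atoms are excluded, so $|A|\ge11M/16$.

Let $\mathcal U$ be the space of vectors $\xi\in\mathbb R^A$, extended by zero, such that $\sum_x\xi(x)P(x)\chi(x)=0$ for every leading monomial $\chi$. Let $g_y$ be the Euclidean projection of $(\gamma(x|y))_{x\in A}$ onto $\mathcal U$, and let $r(y)=\|g_y\|^2$. By Lemma 2,

$$r(y)\le\sum_{x\in A}\gamma(x|y)^2\le\beta.\tag{16}$$

*Step 1: the mean of $r$.* For $\xi\in\mathcal U$, inequality (15) with $v=\xi P$ reads

$$\sum_yf_P(y)\langle\xi,g_y\rangle^2\le\sum_Sw_S\left\|\mathbf E_P[\xi\mid X_S]\right\|_{L^2(P)}^2.$$

The conditional expectation is a function of $X_S$ orthogonal to the leading monomials supported in $S$. Such functions form a subspace of $L^2(P)$ of dimension at most $h_S$. Let $\psi$ run through an orthonormal basis of this subspace, and let $\xi$ run through a Euclidean orthonormal basis of $\mathcal U$. By Bessel's inequality,

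$$\sum_\xi\sum_\psi\Big(\sum_x\xi(x)P(x)\psi(x)\Big)^2\le\sum_\psi\sum_{x\in A}P(x)^2\psi(x)^2\le\frac{8h_S}M.$$

Consequently,

$$\sum_yf_P(y)r(y)\le8\bar h/M.\tag{17}$$

*Step 2: exceptional sequences.* Call $y_1^n$ *exceptional for $P$* if $\sum_tr(y_t)>B$. Since $e^s\le1+2s$ on $[0,1]$, the exponential Markov inequality, together with (16) and (17), bounds the $f_P$-probability of these sequences by

$$\exp\left(-\frac{B-16n\bar h/M}\beta\right)\le\exp\left(-\frac{24L\kappa}\beta\right)=e^{-3LM}.$$

Here we used (8) and $M\ge\Lambda$. Summed over all $P\in\mathcal G_M$, the exceptional sequences therefore contribute at most $1$.

*Step 3: removing atoms.* We use a vertex argument in the style of Beck and Fiala [1]. Suppose $y_1^n$ is not exceptional for $P$. The matrix $\sum_tg_{y_t}g_{y_t}^T$ has trace at most $B$, so at most $M/4$ of its eigenvalues exceed $4B/M$. Let $\mathcal U'$ be the subspace of $\mathcal U$ orthogonal to the corresponding eigenvectors and to $\sum_tg_{y_t}$. Since $\Lambda+1\le M/16$,

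$$\dim\mathcal U'\ge\frac{11M}{16}-\frac M{16}-\frac M4=\frac{3M}8.$$

For $\xi\in\mathcal U'$ with $\|\xi\|_\infty\le1$, the numbers $s_t=\langle\xi,g_{y_t}\rangle$ satisfy

$$\sum_ts_t=0,\qquad\sum_ts_t^2\le4B.\tag{18}$$

Choose a vertex $\xi$ of the polytope in $\mathcal U'$ defined by $|\xi(x)|\le1$ for all $x$ and $|s_t|\le1/2$ for all $t$. At least $3M/8$ constraints are tight there. By (18), at most $16B\le M/4$ of them are of the second kind. Hence at least $M/8$ coordinates of $\xi$ equal $\pm1$. After replacing $\xi$ by $-\xi$ if necessary, at least $M/16$ of them equal $-1$.

The constant monomial is leading, so $P'=(1+\xi)P$ is a distribution. It has at most $15M/16$ atoms. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, (18) gives

$$f_{P'}(y_1^n)=f_P(y_1^n)\prod_t(1+s_t)\ge e^{-4B}f_P(y_1^n).$$

Distributions with at most $15M/16$ atoms need no modification. Combining Steps 2 and 3 with (7), we obtain

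$$D^{(M)}\le e\left(1+e^{4B}D^{(15M/16)}\right).$$

The lemma follows because $D^{(15M/16)}\ge1$. ∎

Starting from $D_n(W)=D^{(m)}$, apply Lemma 3 until $M<64B$. This takes $O(L)$ steps, and at the end (7) gives $D^{(M)}\le e|\mathcal G_M|\le e^{1+192LB}$. Hence

$$d_n(W)\le CLB\le CL^2(\kappa+\Lambda),$$

which completes the proof of Theorem 2.

### C. Proof of Corollary 1

There are $m_j=\binom\ell j(a-1)^j$ words of weight $j$, each with survival probability $p^j$. The pigeonhole argument of Section III-A shows that $\Lambda$ is within a factor $\ell+1$ of $\max_j\min\{m_j,\sqrt{nm_jp^j}\}$.

Let $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)+\alpha\log(a-1)$. By Stirling's formula,

$$\begin{aligned}\lim_{\ell\to\infty}\frac{\log\Lambda}\ell&=\max_{0\le\alpha\le1}\min\left\{H(\alpha),\frac{R+H(\alpha)+\alpha\log p}2\right\}\\&=\max_{0\le\alpha\le1}\ \min_{0\le t\le1}\frac{H(\alpha)+t(R+\alpha\log p)}{1+t}.\end{aligned}$$

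The last expression is concave in $\alpha$ and affine in $t/(1+t)$, so the maximum and minimum may be interchanged. Since

$$\max_\alpha\{H(\alpha)+t\alpha\log p\}=\log\left(1+(a-1)p^t\right),$$

the limit is $F_{a,p}(R)$, which is positive. As $L=O(\ell)$, part (i) follows from Theorem 1, and part (ii) follows from Theorem 2 with $p=\rho^2$.
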